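\documentclass[preprint]{elsarticle}
\usepackage{amsthm,amsmath,amssymb,bm,enumitem}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sgn}{sgn}
\def\cE{\mathcal{E}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cR{\mathcal{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\bx{\bm{x}}
\def\bX{\bm{X}}
\def\eps{\epsilon}

\begin{document}
\begin{frontmatter}
\title{The Critical Depth of Sparse Neural Network Classifiers in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
Sparse neural networks are a standard tool for classification with many irrelevant features. We ask how deep they must be when the dimension $d$ may grow exponentially with the sample size $n$. For modular conditional probabilities, we determine the risk of the best-tuned hinge loss classifier as a function of its depth. Under layerwise sparsity, and for $\log d$ below an explicit power of $n$, the minimax rate is attained if and only if the depth is at least of order $\sqrt{\log d/\log n}$. Under total sparsity there is a dimension beyond which no depth suffices, and we find the exact slower rate. Data-driven tuning removes neither obstruction.
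\end{abstract}
\end{frontmatter}

\section{Introduction}
Many classification problems have far more features than observations, and the label depends nonlinearly on only a few of them. Deep neural networks (DNN) with few nonzero weights are natural candidates for such problems. In fixed dimension their theory is well developed; see \cite{SH} for regression and \cite{KOK,BSH,ZSZ} for classification. Depth plays a minor role there, since logarithmically many layers give the minimax rate up to logarithmic factors. Wang and Shang \cite{WS} let the dimension $d$ grow exponentially with the sample size $n$. They kept the depth of order $\log n$ and obtained the fixed-dimensional rate with $n/\log d$ in place of $n$.

Let $(\bX_1,Y_1),\ldots,(\bX_n,Y_n)$ be independent copies of $(\bX,Y)\in[0,1]^d\times\{-1,1\}$. The parameter $\theta$ consists of the two class densities and the two prior probabilities. Write $\eta_\theta(\bx)=\P_\theta(Y=1|\bX=\bx)$, and let $C^*_\theta=\sgn(2\eta_\theta-1)$ be the Bayes classifier, where $\sgn(0)=1$. The excess risk of a classifier $\widehat C$ and the minimax excess risk over a space $\Theta$ are
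\[
\cE_\theta(\widehat C)=\E\big[|2\eta_\theta(\bX)-1|\,I\{\widehat C(\bX)\ne C_\theta^*(\bX)\}\big],\qquad
\cR^*=\inf_{\widehat C}\sup_{\theta\in\Theta}\cE_\theta(\widehat C).
\]

We ask whether irrelevant features change the \emph{depth} that a sparse DNN classifier needs. They do not make the target harder to approximate, so one might expect them not to. However, a weight in the first layer can memorize about $\log d$ labels merely by choosing which feature to read. With $s$ weights in each of $L$ layers, a network can store about $sL^2\log s$ bits of a low-dimensional target, and it can also fit about $s\log d$ bits of noise. The budget $s$ hardly affects the ratio of these quantities, whereas the depth does.

Our main contribution is to turn this comparison into upper and lower risk bounds in the model of \cite{WS}. For the layerwise sparse networks of \cite{WS}, and $\log d$ below an explicit power of $n$, depth of order $\sqrt{\log d/\log n}$ is necessary and sufficient for attaining $\cR^*$ up to a constant. For the totally sparse networks of \cite{SH,KOK} the critical depth is $\log d/\log n$, until the dimension passes a threshold beyond which every depth fails. The lower bounds use one distribution that defeats all candidate architectures at once, so they survive arbitrary tuning. It follows that the rate of \cite{WS} is essentially the true rate of their classifier. It is not the minimax rate, contrary to their Theorem 2.1.

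Several ingredients come from earlier work. In regression the cost of variable selection is known to be additive \cite{YT}, and networks with a separately regularized input layer \cite{FS,FG} can nearly attain the additive rate \cite{FG}. The quadratic gain from depth is due to \cite{BHLM,Y18,SYZ}, and we use its sharp form from Nagler \cite{Nag}. We also use the hypercubes of \cite{AT}, the VC argument for approximation lower bounds in \cite{Y17}, and Littlestone's shattering construction for sparse disjunctions \cite{Lit}; see also \cite{AG}. We know of no earlier result in which irrelevant features force a classifier to be deep.

Section \ref{sec:main} describes the classifiers and states the results. The proofs are in Section \ref{sec:proofs}.

\section{Sparse neural network classifiers and their critical depth}\label{sec:main}
Section \ref{sec:dnn} introduces the two sparsity constraints, and Section \ref{sec:depth} gives the risk attainable under each of them.

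\subsection{Sparse neural network classifiers}\label{sec:dnn}
Let $\sigma(x)=x_+$ and $\sigma_{\bm v}(\bm y)=(\sigma(y_i-v_i))_i$. A network of depth $L$ with hidden widths $\bm p=(p_1,\ldots,p_L)$ is a function
\begin{equation}\label{eq:net}
f(\bx)=\mathbf W_L\sigma_{\bm v_L}\mathbf W_{L-1}\cdots\mathbf W_1\sigma_{\bm v_1}\mathbf W_0\bx .
\end{equation}
We bound all parameters, and $|f|$ on $[0,1]^d$, by $B$. For an integer $s\geq1$ we consider two classes.
\begin{itemize}
\item \emph{Total sparsity} \cite{SH,KOK}. In $\cF_1(L,s,B,\bm p)$, the network has at most $s$ nonzero parameters.
\item \emph{Layerwise sparsity} \cite{WS}. In $\cF_2(L,s,B,\bm p)$, each $\mathbf W_l$ and each $\bm v_l$ has at most $s$ nonzero entries.
\end{itemize}
The index $j\in\{1,2\}$ always denotes the type of the class. To exclude degenerate classes we assume $1\le B<\infty$ and $p_L\ge3$. With the hinge loss $\phi(x)=(1-x)_+$, the DNN classifier is $\sgn(\widehat f)$, where
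\begin{equation}\label{eq:erm}
\widehat f\in\mathop{\rm arg\,min}_{f\in\cF_j(L,s,B,\bm p)}\ \sum_{i=1}^n\phi(Y_if(\bX_i)).
\end{equation}

In practice the architecture is selected from the data. A \emph{tuned classifier of type $j$ and depth at most $L$} starts from any finite nonrandom list of classes of type $j$ and depth at most $L$. It returns the sign of a minimizer \eqref{eq:erm} over one of them. The class and the minimizer may be chosen by any measurable rule. We write $\cR_j(L)$ for the infimum of $\sup_{\theta\in\Theta}\cE_\theta(\widehat C)$ over these classifiers.

\subsection{Critical depth in high dimensions}\label{sec:depth}
We use the parameter space of \cite{WS}, with all intervals normalized to $[0,1]$. Let $\mathcal C_t^\beta(K)$ consist of the functions on $[0,1]^t$ whose derivatives up to order $\lceil\beta\rceil-1$ are bounded by $K$, and whose derivatives of that order are H\"older with exponent $\beta+1-\lceil\beta\rceil$ and constant $K$. Let $\cG$ be the class of modular functions
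\[
g_q\circ\cdots\circ g_0,\qquad g_u:[0,1]^{d_u}\to[0,1]^{d_{u+1}},\quad d_0=d,\quad d_{q+1}=1,
\]
where each component of $g_u$ is a $\mathcal C_{t_u}^{\beta_u}(K)$ function of $t_u\le d_u$ of its arguments.

\begin{Assumption}\label{A}
For given $\alpha\ge0$ and $C_d\ge2^\alpha$, we have $\P(|\eta_\theta(\bX)-1/2|\le t)\le C_dt^\alpha$ for all $t>0$.
\end{Assumption}

No distribution satisfies this with $C_d<2^\alpha$, and we need no upper bound on $C_d$. Fix $\pi_0\in(0,1/2)$. Let $\Theta$ consist of all $\theta$ such that $\eta_\theta\in\cG$, Assumption \ref{A} holds, and both priors are at least $\pi_0$. Put
\[
\beta_u^*=\beta_u\prod_{l>u}(\beta_l\wedge1),\qquad \rho=\max_u\frac{t_u}{\beta_u^*},\qquad
s_0=\frac{1+\alpha}{2+\alpha+\rho},\qquad s_1=\frac{\rho}{2+\alpha+\rho}.
\]
The exponents $s_0,s_1$ are those of \cite{WS}. Let $u^*$ attain the maximum and let $t^*=t_{u^*}$. As is usual for lower bounds \cite{SH}, we assume that $t^*\le\min_{u\le u^*}d_u$ and that $K$ exceeds a constant determined by the $t_u$ and $\beta_u$. Throughout, $n\ge3$ and $d\ge2$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $q$, $(t_u)$, $(\beta_u)$, $K$, $\alpha$ and $\pi_0$.

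For $r\ge0$ and $x>0$ define
\[
\psi_r(x)=\min\Big\{C_d\Big(\frac{x}{nC_d}\Big)^{\frac{1+\alpha}{2+\alpha+r}},\ \Big(\frac xn\Big)^{\frac1{2+r}},\ 1\Big\}.
\]
For fixed $C_d$ and $x\le n$, this is of order $(x/n)^{(1+\alpha)/(2+\alpha+r)}$. Our first result is a nonasymptotic lower bound at every depth.

\begin{theorem}\label{thm:lower}
There is a constant $D_1>0$ such that $\cR^*\ge D_1\{\psi_\rho(1)+\psi_0(\log d)\}$ and, for $j\in\{1,2\}$ and all $L\ge1$,
\[
\cR_j(L)\ge D_1\Big\{\psi_\rho\Big(1+\frac{\log d}{L^j\log n}\Big)+\psi_{\rho/2}\Big(\frac{\log d}{L^{j-1}}\Big)+\psi_0(\log d)\Big\}.
\]
\end{theorem}

The corresponding upper bound is attained by a single architecture with $B=1$.

\begin{theorem}\label{thm:upper}
There are constants $L_0,D_2$ with the following property. For $j\in\{1,2\}$, $L\ge L_0$ and $m\ge2$, there is a class $\cF_j(L',s,1,\bm p)$ with $L'\le L$ whose minimizers \eqref{eq:erm} satisfy
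\[
\sup_{\theta\in\Theta}\cE_\theta(\sgn\widehat f)\le D_2\Big\{\psi_\rho\Big(1+\frac{\log d}{L^j\log m}\Big)+\psi_{(2-j)\rho/2}(m\log d)\Big\}.
\]
\end{theorem}

With $m=2$, the two theorems determine $\cR_j(L)$ within a factor of order $(\log n)^{s_0}$ for all $n,d,C_d$ and $L\ge L_0$. Letting $L\to\infty$ gives the exact orders
\begin{equation}\label{eq:minimax}
\cR^*\asymp\inf_L\cR_2(L)\asymp\psi_\rho(1)+\psi_0(\log d),\qquad
\inf_L\cR_1(L)\asymp\psi_\rho(1)+\psi_{\rho/2}(\log d).
\end{equation}
They also identify the critical depth up to constants.

\begin{corollary}\label{cor}
Let $C_d$ be fixed, $n\to\infty$, $\log d=o(n)$ and $L=L_n\ge L_0$. Constants may also depend on $C_d$ and $\gamma$.
\begin{enumerate}[label=(\roman*)]
\item If $\log d\le n^\gamma$ with $\gamma<js_1/2$, then
\[
\cR_j(L)\asymp n^{-s_0}\Big(1+\frac{\log d}{L^j\log n}\Big)^{s_0}.
\]
Hence $\cR_j(L)\asymp\cR^*$ if and only if $L\gtrsim(\log d/\log n)^{1/j}$.
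\item If $\log d\ge n^{s_1}$, then $\cR_2(L)\asymp\cR^*$ if and only if $L\gtrsim(n/\log d)^{\rho/(4+2\alpha)}$.
\item We have $\inf_L\cR_1(L)\asymp\cR^*$ if and only if $\log d\lesssim n^{s_1/2}$.
\item If $\log d\asymp n^\gamma$ with $0<\gamma<1$, and $L\asymp\log n$, then $\cR_2(L)\asymp\{\log d/(n\log^3n)\}^{s_0}$.
\end{enumerate}
\end{corollary}

These statements follow by substitution, using $\psi_{(2-j)\rho/2}(n^{js_1/2})\asymp n^{-s_0}$. One takes $m=n^{js_1/2-\gamma}$ in (i), $m=2$ in (ii) and (iii), and a small power of $n$ in (iv).

By (i) and (ii), the critical depth for layerwise sparsity is not monotone in $d$. It rises to order $n^{s_1/2}$ at $\log d=n^{s_1}$ and then falls. Between the ranges of (i) and (ii), the theorems determine it only within a factor $\sqrt{\log n}$. Part (iv) shows that the upper bound of \cite{WS} is sharp up to logarithms at the depth used there. By \eqref{eq:minimax}, the minimax lower bound $C_d(\log d/n)^{s_0}$ stated in \cite{WS} fails when $C_d$ is fixed, $d\to\infty$ and $\log d=o(n)$.

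For example, let $\eta_\theta$ be a Lipschitz function of two unknown coordinates, with $\alpha=0$ and $\log d=\sqrt n$. Logarithmic depth gives $n^{-1/8}$ up to logarithms. The best totally sparse classifier of any depth gives $n^{-1/6}$. The minimax rate is $n^{-1/4}$, and layerwise sparse classifiers attain it exactly when $L\gtrsim n^{1/4}$.

We close with two comments on the source of the obstruction. First, the distribution behind Theorem \ref{thm:lower} has dependent and highly concentrated features. For a fixed architecture this is unnecessary. Let $\Theta_0$ consist of those $\theta\in\Theta$ for which the density of $\bX$ is at most $4^{t^*}$ and the last $d-t^*$ features are independent uniform variables, independent of the remaining features and the label.

\begin{proposition}\label{prop}
There are constants $D_3,D_4>0$ with the following property. Suppose that $L$ and all hidden widths are at least $D_3$, that $B\le n$, and that
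\[
\log d\ge D_3L^j\log n,\qquad D_3L^{2-j}\le s\le\frac{n}{D_3\log d}.
\]
Then any minimizer \eqref{eq:erm} satisfies
\[
\sup_{\theta\in\Theta_0}\cE_\theta(\sgn\widehat f)\ge D_4\Big\{\psi_\rho\Big(\frac{\log d}{L^j\log n}\Big)+\psi_{\rho/2}\Big(\frac{\log d}{L^{j-1}}\Big)\Big\}.
\]
\end{proposition}

The choices of $L,s,B$ in \cite{WS} meet these conditions for large $n$ when $\log d\asymp n^\gamma$ and $0<\gamma<1$. Thus pure noise features already make that classifier polynomially suboptimal.

Second, the lower bounds concern empirical risk minimization under entrywise sparsity. If one also limits the number of input coordinates in use to $t_0\cdots t_q$, the first term of \eqref{eq:entropy} below becomes $\log d$. The proof of Theorem \ref{thm:upper} then gives the rate $\cR^*$ at constant depth. At moderate depth, regularizing the inputs separately, in the spirit of \cite{FS,FG}, therefore improves the rate itself.

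\section{Proofs of Theorems \ref{thm:lower} and \ref{thm:upper} and Proposition \ref{prop}}\label{sec:proofs}
For $\eps>0$ put
\[
w=w(\eps)=C_d\eps^\alpha\wedge1,\qquad H=H(\eps)=n\eps^2w(\eps).
\]
Let $\eps_r(x)$ be the solution of $\eps^rH(\eps)=x$. Then $\psi_r(x)=\eps w(\eps)$ at $\eps=\eps_r(x)\wedge1$. For $\kappa\le1$ we have $H(\kappa\eps)\le\kappa^2H(\eps)$ and $w(\kappa\eps)\ge\kappa^\alpha w(\eps)$. Write $\bar f=(f\wedge1)\vee(-1)$, so that
\begin{equation}\label{eq:clip}
\sgn\bar f=\sgn f,\qquad 1-y\bar f=\phi(y\bar f)\le\phi(yf)\quad\text{for }y=\pm1 .
\end{equation}
The letter $C$ denotes a constant that may change from line to line.

\subsection{Proof of Theorem \ref{thm:lower}}
We first construct the conditional probabilities. Let $0<\eps\le10^{-4}\wedge(1/2-\pi_0)$. Fix three smooth functions:
\begin{itemize}
\item $\chi:[0,1]\to[-1,1]$ equals $-1$ on $[0,1/8]$, $0$ on $[1/4,3/4]$, and $1$ on $[7/8,1]$;
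\item $\xi:[0,1]\to[-1,1]$ is supported in $[1/4,3/4]$ and equals $\pm1$ within distance $1/16$ of $1/2\pm1/8$;
\item $\varphi:\mathbb R^{t^*}\to[0,1]$ is supported in $(0,1)^{t^*}$ and equals $1$ on $[1/4,3/4]^{t^*}$.
\end{itemize}
Let $\nu=\lfloor\eps^{-1/\beta^*_{u^*}}\rfloor$ and $M=\nu^{t^*}$, so that $2^{-t^*}\eps^{-\rho}\le M\le\eps^{-\rho}$. Divide $[1/4,3/4]^{t^*}$ into $M$ equal cubes with centers $\bm z_i$. Let $\varphi_i$ be $\varphi$ rescaled to the $i$th cube, and put $\bm a_i=(\bm z_i,0,\ldots,0)\in[0,1]^d$. For $\omega\in\{-1,1\}^M$ and $\widetilde\beta=\beta^*_{u^*}/\beta_{u^*}$, define
\[
h_\omega(\bx)=\chi(x_1)+(2\eps)^{1/\widetilde\beta}\sum_{i=1}^M\omega_i\varphi_i(x_1,\ldots,x_{t^*}),\qquad
\eta_\omega=\tfrac12+\tfrac12\sgn(h_\omega)|h_\omega|^{\widetilde\beta}.
\]
Then $\eta_\omega=1/2+\omega_i\eps$ when the first $t^*$ coordinates are within sup-distance $1/(8\nu)$ of $\bm z_i$. For a coordinate $r$, also define $\eta^{(r)}(\bx)=\frac12+\frac12\chi(x_r)+\eps\xi(x_r)$.

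\begin{lemma}\label{lem:model}
Let $\eta$ be one of the functions $\eta_\omega$ or $\eta^{(r)}$, and let $\bX$ have a density. Suppose that $|\eta(\bX)-1/2|=\eps$ with probability at most $w$, and that otherwise $\eta(\bX)$ is $0$ or $1$ with equal probabilities. Then the resulting $\theta$ belongs to $\Theta$.
\end{lemma}
\begin{proof}
The bumps have disjoint supports and $\eps^{1/\widetilde\beta}\nu^{\beta_{u^*}}\le1$. Hence $(1+h_\omega)/2\in\mathcal C_{t^*}^{\beta_{u^*}}(K)$, and we take it as the first component of $g_{u^*}$. Earlier modules copy the first $t^*$ coordinates. Each later module has first component $\frac12+\frac12\sgn(2y_1-1)|2y_1-1|^{\beta_u\wedge1}$. Unused components are zero. This shows $\eta_\omega\in\cG$. The function $\eta^{(r)}$ is computed by $g_0$ and then copied.

The probability in Assumption \ref{A} is zero for $t<\eps$ and at most $C_d\eps^\alpha$ for $\eps\le t<1/2$. For $t\ge1/2$ we have $C_dt^\alpha\ge1$. Both priors are within $\eps$ of $1/2$.
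\end{proof}

We obtain densities by \emph{blurring}. Given finitely many points with total mass at most $w$, split the remaining mass equally between $\bm0$ and $\bm1=(1,\ldots,1)$, and let $\bm Z$ have this law. Set $\bX=(1-\tau)\bm Z+\tau\bm U$, where $\bm U$ is an independent uniform point of $[0,1]^d$ and $0<\tau\le1/(16\nu)$. In each use below, $\eta(\bX)=\eta(\bm Z)$ and Lemma \ref{lem:model} applies.

\begin{lemma}\label{lem:minimax}
$\cR^*\gtrsim\psi_\rho(1)+\psi_0(\log d)$.
\end{lemma}
\begin{proof}
We use Assouad's argument. Blur $M'$ points of mass $w/(2M')$ each, with conditional probabilities $1/2+\omega_i\eps$. Flipping one $\omega_i$ changes the law of the sample by Kullback--Leibler divergence at most $16\eps^2nw/(2M')=8H/M'$. If $16H\le M'$, the total variation distance is at most $1/2$. Under the uniform prior on $\omega$, any classifier then errs on each blurred point with probability at least $1/4$. Thus $\cR^*\ge\eps w/4$.

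Let $\kappa$ be a small constant. For $\eps=\kappa(\eps_\rho(1)\wedge1)$ we have $H\le\kappa^2\eps^{-\rho}\le M/16$. The points $\bm a_i$ and the functions $\eta_\omega$ give the first term.

For $\eps=\kappa(\eps_0(\log d)\wedge1)$, take $M'=\lfloor\log_2d\rfloor\ge16H$. Assign a different coordinate $r(\omega)$ to each $\omega\in\{-1,1\}^{M'}$. Let the $i$th point have coordinate $r(\omega)$ equal to $1/2+\omega_i/8$, and unassigned coordinates equal to zero. The functions $\eta^{(r(\omega))}$ give the second term.
\end{proof}

The two remaining terms of the theorem correspond to
\[
\eps_*=\max\Big\{\eps_\rho\Big(\frac{\log d}{L^j\log n}\Big),\ \eps_{\rho/2}\Big(\frac{\log d}{L^{j-1}}\Big)\Big\}\wedge1 .
\]
If $\eps=\kappa\eps_*$ with $\kappa\le1$, at least one of the following holds:
\begin{equation}\label{eq:cases}
\text{(a)}\quad \eps^\rho H\le\frac{\kappa^2\log d}{L^j\log n},\qquad\qquad
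\text{(b)}\quad \eps^{\rho/2}H\le\frac{\kappa^2\log d}{L^{j-1}}.
\end{equation}
For an integer $k\geq1$, call a class $\cF_j(L',s,B,\bm p)$ \emph{$k$-small} if $s<2k+L'+5$ when $j=1$, or if $s<3k$ when $j=2$. The next lemma shows that small classes underfit.

\begin{lemma}\label{lem:under}
Let $A\ge1$, and let $\eps=\kappa\eps_*$ with $\kappa$ sufficiently small depending on $A$. Suppose that $1\le k\le AH/\log d$. Then there is $\omega\in\{-1,1\}^M$ with $\omega_1=1$ such that
\[
\#\{i:\sgn f(\lambda\bm a_i+\bm y)\ne\omega_i\}\ge M/4
\]
for all $\lambda\in\mathbb R$, all $\bm y\in\mathbb R^d$, and all $f$ in any $k$-small class of type $j$ and depth at most $L$.
\end{lemma}
\begin{proof}
We first show that $f$ has a representation of depth at most $L\wedge 20kL^{j-1}$ with at most $20kL^{j-1}$ nonzero parameters, of unrestricted size. This is clear if $j=2$ or if $f$ is constant.

Otherwise every $\mathbf W_l$ is nonzero. The numbers $m_l=\|\mathbf W_{l-1}\|_0+\|\bm v_l\|_0\geq 1$ satisfy $\sum_l(m_l-1)+\|\mathbf W_{L'}\|_0\le2k+4$. So at most $2k+4$ layers have $m_l>1$, and together with the output they hold at most $4k+8$ parameters. The other layers form at most $2k+5$ runs. Each run collapses to one layer with at most one parameter, because $\sigma(a'\sigma(ax))=\sigma(a'_+ax)$. This leaves at most $6k+13\le20k$ parameters and $4k+9$ layers.

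Absorb $\bm y$ into the first shifts. Then $\bm z\mapsto f(\lambda(\bm z,\bm0)+\bm y)$ is a network with $t^*$ inputs and at most $P=40kL^{j-1}$ nonzero parameters. After units with no incoming weight and no shift are deleted, at most $P$ hidden units remain. Hence there are at most $e^{CP\log P}$ connection graphs.

By \cite{BHLM}, a ReLU architecture with $W$ parameters, $U$ units and $\ell$ layers has VC dimension $O(\min\{W\ell\log W,WU\})$. Each of our graphs therefore has VC dimension at most
\[
v=C\min\{PL\log P,\ P^2\}.
\]
In case (a) of \eqref{eq:cases}, $kL^j\log n\le A\kappa^2\eps^{-\rho}$. Also $k\ge1$ implies $\eps^{-2}\le2An$, so $\log P\le C_A\log n$. In case (b), $P\le40A\kappa^2\eps^{-\rho/2}$. In both cases $v\le C_A\kappa^2M$.

By Sauer's lemma, the number of sign patterns on $\bm z_1,\ldots,\bm z_M$ is at most $e^{Cv}(eM/v)^v$. This is less than $e^{M/8}/2$ for small $\kappa$. By Hoeffding's inequality, a uniformly random $\omega$ lies within Hamming distance $M/4$ of a given pattern with probability at most $e^{-M/8}$. So more than half of all $\omega$ are far from every pattern, and one of these has $\omega_1=1$.
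\end{proof}

We now combine this with a region on which every class that is not small overfits.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix a finite list of classes and let $\eps=\kappa\eps_*$, with $\kappa$ a small constant. By Lemma \ref{lem:minimax}, it suffices to prove a lower bound of order $\eps w$. If $H<\eps^{-\rho}\vee\log d$, then $\eps<\eps_\rho(1)\vee\eps_0(\log d)$, and that lemma already gives the bound. So assume
\begin{equation}\label{eq:H}
H\ge\eps^{-\rho}\vee\log d .
\end{equation}
Put $V=\lceil H\rceil\le 2H$ and $k=\lceil4H/\log d\rceil\le5H/\log d$. Take $\omega$ from Lemma \ref{lem:under} with $A=5$.

\emph{Step 1: a set shattered by the first layer.} In case (a), \eqref{eq:H} gives $\log d\ge\kappa^{-2}\log n$, and hence $k\le n$. In case (b) it gives $1\le\eps^{-\rho/2}\le\kappa^2\log d$, and hence $k\le5\kappa^4\log d$. For small $\kappa$, therefore, $d$ is large and $k\le d^{1/4}$. With $b=\lceil\frac12\log d\rceil$ we obtain $k2^b\le d-t^*$ and $kb\ge V$.

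Split $\{1,\ldots,V\}$ into groups $G_1,\ldots,G_k$ of size at most $b$. For each $r\le k$ and each $T\subset G_r$, reserve a separate coordinate $(r,T)$ among the last $d-t^*$. Define points $\bm b_1,\ldots,\bm b_V$ as follows. The first $t^*$ coordinates of $\bm b_i$ form $\bm z_1$, its coordinate $(r,T)$ is $I\{i\in T\}$, and its other coordinates are zero. Thus $\eta_\omega(\bm b_i)=1/2+\eps$. For $T\subset\{1,\ldots,V\}$ set
\[
f_T(\bx)=1-2\sigma\Big(1-\sum_{r=1}^kx_{(r,T\cap G_r)}\Big).
\]
Then $|f_T|\le1$ on $[0,1]^d$, $f_T(\bm0)=-1$, $f_T(\bm1)=1$, and $f_T(\bm b_i)=2I\{i\in T\}-1$.

To realize $f_T$ at depth $L'$ with parameters in $\{-1,0,1\}$, compute the ReLU term in the first layer and carry it forward. The last hidden layer holds two copies of it and the constant $\sigma(1)$. This uses at most $3k$ entries per matrix or vector, and at most $2k+L'+5$ in total. Hence every class that is not $k$-small contains every $f_T$.

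\emph{Step 2: the distribution.} Give mass $10^{-10}w/M$ to each $\bm a_i$ and mass $w/(4V)$ to each $\bm b_i$. Blur these points and use $\eta_\omega$. The listed classes share a finite Lipschitz constant. We can thus choose $\tau$ so that $|f(\bX)-f(\bm Z)|\le\zeta:=10^{-5}\eps w$ for all their members.

Apply Lemma \ref{lem:under} with $\lambda=1-\tau$ and $\bm y=\tau\bm U$, and average over $\bm U$. Every member of a $k$-small class has excess risk at least $10^{-10}\eps w/2$.

\emph{Step 3: minimizers over the other classes.} Let $S(\bm z)=\sum_{l=1}^nY_lI\{\bm Z_l=\bm z\}$, and write
\[
S_i=S(\bm b_i),\qquad \Sigma=\sum_{i=1}^M|S(\bm a_i)|,\qquad Q=\sum_{i=1}^VS_i^2 .
\]
Let $f$ be any minimizer over a listed class that is not $k$-small. Compare it with $f_T$ for $T=\{i:S_i>0\}$. By \eqref{eq:clip},
\[
\sum_{\bm z}S(\bm z)\bar f(\bm z)\ge\sum_{\bm z}S(\bm z)f_T(\bm z)-2n\zeta.
\]
At $\bm0$, $\bm1$ and all $\bm b_i$ we have $S(\bm z)f_T(\bm z)=|S(\bm z)|$. Therefore
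\[
\sum_{i=1}^V\{|S_i|-S_i\bar f(\bm b_i)\}\le2\Sigma+2n\zeta .
\]
Let $D=\{i:\bar f(\bm b_i)\le-1/2\}$. All terms on the left are nonnegative, and those with $i\notin D$ are at least $(-S_i)_+/2$. It follows that
\[
F:=\sum_{i=1}^V(-S_i)_+-4\Sigma-4n\zeta\le\sum_{i\in D}|S_i|\le\sqrt{|D|Q}.
\]
So $|D|\ge\Delta:=F_+^2/Q$, where $0/0=0$. Note that $\Delta\le V$.

For $i\in D$, the function $f$ is negative on the whole blurred point $\bm b_i$, where the Bayes label is $1$. Its excess risk is thus at least $\eps w\Delta/(2V)$. Together with Step 2, this shows that \emph{every minimizer over every listed class} has excess risk, given the sample, at least
\begin{equation}\label{eq:all}
10^{-10}\,\eps w\,\Delta/(2V).
\end{equation}

\emph{Step 4: the mean of $\Delta$.} Let $\mu=nw/(4V)$, which lies in $[1/(8\eps^2),1/(4\eps^2)]$. Then $\E S_i=2\eps\mu\le\sqrt\mu$ and $\mathrm{Var}(S_i)\in[\mu/2,\mu]$. In particular $\E Q\le2V\mu$. The centered summands of $S_i$ are bounded by $2$. With $\Phi$ the standard normal distribution function, the Berry--Esseen theorem gives
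\[
\P(S_i\le-\sqrt\mu)\ge\Phi(-2\sqrt2)-3/\sqrt\mu\ge0.002-9\eps\ge10^{-3}.
\]
Next, $nw\eps\le2V\sqrt\mu$, and $M\le H$ by \eqref{eq:H}. Hence
\[
\E\Sigma\le2\cdot10^{-10}nw\eps+10^{-5}\sqrt{Mnw}\le6\cdot10^{-5}V\sqrt\mu,\qquad n\zeta\le2\cdot10^{-5}V\sqrt\mu .
\]
Thus $\E F\ge5\cdot10^{-4}V\sqrt\mu$. By the Cauchy--Schwarz inequality, $\E\Delta\ge(\E F_+)^2/\E Q\gtrsim V$. Taking expectations in \eqref{eq:all} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
We start from the following approximation theorem.

\begin{lemma}[Theorem 3.1 in \cite{Nag}]\label{lem:nagler}
For $\beta>0$ and $t\ge1$ there is $C=C(\beta,t)$ with the following property. For all integers $N\ge2$, $\ell\ge1$ and every $g\in\mathcal C_t^\beta(1)$, there is a ReLU network $\widetilde g$, with an output bias allowed, of width at most $CN$, depth at most $C\ell$ and parameters in $[-1,1]$, such that
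\[
\|g-\widetilde g\|_\infty\le C(N^2\ell^2\log N)^{-\beta/t}.
\]
\end{lemma}

\begin{lemma}\label{lem:approx}
There is an integer constant $A$ with the following property. Let $\eps\le1$, and let the integers $N\ge2$, $\ell\ge1$ satisfy $N^2\ell^2\log N\ge\eps^{-\rho}$. Put
\[
\cF=\cF_j\big(A\ell,\ 3A^3N^2\ell^{2-j},\ 1,\ (AN,\ldots,AN)\big).
\]
For each $\theta\in\Theta$, some $f_\theta\in\cF$ equals $C^*_\theta$ wherever $|\eta_\theta-1/2|>A\eps$. Moreover, $\cF$ has a sup-norm $\eps w$-net of cardinality at most $e^{Ch}$, where
\begin{equation}\label{eq:entropy}
h=N^2\ell^{2-j}\log d+N^2\ell^2\log N .
\end{equation}
\end{lemma}
\begin{proof}
At most $t_{u+1}\cdots t_q$ components of $g_u$, and at most $t_0\cdots t_q$ input coordinates, affect $\eta_\theta$. Approximate each such component by Lemma \ref{lem:nagler}, after rescaling by $K$, and truncate the result to $[0,1]$. The error at level $u$ is at most $C\eps^{\rho\beta_u/t_u}$. The map $g_q\circ\cdots\circ g_{u+1}$ is H\"older in the sup-norm with exponent $\beta_u^*/\beta_u$. Replacing the modules one at a time, the composed approximation $\widetilde\eta$ satisfies
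\[
\|\widetilde\eta-\eta_\theta\|_\infty\le C\sum_u\eps^{\rho\beta_u^*/t_u}\le C\eps.
\]

The hypothesis implies $1/\eps\le N^{C'\ell}$ for an integer constant $C'$. Let $f_\theta$ be $N^{C'\ell}(\widetilde\eta-1/2)$ truncated to $[-1,1]$. For large $A$ it equals $C^*_\theta$ on the stated set.

Networks can be composed and padded through $y=\sigma(y)-\sigma(-y)$, and an output bias is supplied by a constant unit. Multiplication by $N$ takes two layers of width $2N$ with weights in $\{-1,0,1\}$. So, for large $A$, the function $f_\theta$ has the form \eqref{eq:net} with depth $A\ell$, widths $AN$ and parameters in $[-1,1]$. It reads at most $A$ coordinates. Each matrix or vector then has at most $(AN)^2$ nonzero entries, and $f_\theta\in\cF$.

Let $s=3A^3N^2\ell^{2-j}$. There are at most $(ANd+1)^s$ supports for $\mathbf W_0$. Given the support, $O(N^2\ell)$ parameters in $[-1,1]$ remain. Changing each by at most $\delta$ changes the function by at most
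\[
(A\ell+1)(s+1)(AN+1)^{A\ell}\delta\le N^{C\ell}\delta.
\]
Since $\eps w\ge\eps^{1+\alpha}\ge N^{-C\ell}$, a grid of $N^{C\ell}$ values per parameter suffices. This gives \eqref{eq:entropy}.
\end{proof}

The next lemma is the usual variance argument for the hinge loss; compare \cite{KOK,ZSZ}.

\begin{lemma}\label{lem:oracle}
In the setting of Lemma \ref{lem:approx}, suppose that $h\lesssim H$. Then any minimizer over $\cF$ satisfies $\sup_{\theta\in\Theta}\cE_\theta(\sgn\widehat f)\lesssim\eps w$.
\end{lemma}
\begin{proof}
For $|g|\le1$ let $\Lambda_g=Y\{C_\theta^*(\bX)-g(\bX)\}$, and write $\P_n\Lambda_g$ for its sample mean. Its expectation is $\mathcal D(g)=\E\,|2\eta_\theta-1|\,|g-C^*_\theta|$, which dominates the excess risk of $\sgn g$. We have $|\Lambda_g|\le2$. Splitting according to whether $|\eta_\theta-1/2|\le\eps$ gives $\E\Lambda_g^2\le\mathcal D(g)/\eps+4w$.

Apply Bernstein's inequality on the net, whose elements may be truncated to $[-1,1]$. With probability at least $1-e^{-x}$, all $g\in\cF$ satisfy
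\[
\mathcal D(g)-\P_n\Lambda_g\le\tfrac12\mathcal D(g)+C\eps w+C\frac{h+x}{n\eps}.
\]
The minimizer has $\P_n\Lambda_{\widehat f}\le\P_n\Lambda_{f_\theta}$, and $\mathcal D(f_\theta)\le4A\eps\,w(A\eps)\lesssim\eps w$. Integrating over $x$ gives $\E\mathcal D(\widehat f)\lesssim\eps w+h/(n\eps)\lesssim\eps w$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $L_0=A$ and
\[
\eps=\eps_\rho\Big(1+\frac{\log d}{L^j\log m}\Big)\vee\eps_{(2-j)\rho/2}(m\log d).
\]
The claim is trivial if $\eps>1$. Otherwise put $G=\eps^{-\rho}\ge1$, so that
\begin{equation}\label{eq:budget}
H\ge G+\frac{G\log d}{L^j\log m},\qquad H\ge mG^{(2-j)/2}\log d .
\end{equation}
Take $\ell=\lfloor L/A\rfloor\wedge\lceil\sqrt{G/(m\log m)}\rceil$. Let $N\ge2$ be the least integer with $N^2\ell^2\log N\ge G$. Since $\ell^2\lesssim G$, minimality gives $N^2\ell^2\log N\lesssim G\le H$. It remains to bound the first term of \eqref{eq:entropy}.

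If $N\le\lceil2\sqrt m\rceil$, that term is at most $CmG^{(2-j)/2}\log d$. If $N>\lceil2\sqrt m\rceil$, minimality of $N$ forces $\ell^2<G/(m\log m)$, and hence $\ell=\lfloor L/A\rfloor$. The term is then at most $CG\log d/(L^j\log m)$. In both cases \eqref{eq:budget} gives $h\lesssim H$, and Lemma \ref{lem:oracle} completes the proof.
\end{proof}

\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
Fix a small absolute constant $\delta>0$ and put $h=s\log d$. Take $\kappa$ from Lemma \ref{lem:under} with $A=\delta^{-2}$. In both constructions below, $\bX$ is uniform on the outer region $\{x_1\le1/8\}\cup\{x_1\ge7/8\}$ with probability $1-w/2$. Both laws belong to $\Theta_0$ by Lemma \ref{lem:model}.

Suppose first that $\delta^2h\le H(\kappa\eps_*)$. Apply Lemma \ref{lem:under} with $\eps=\kappa\eps_*$ and $k=s$, and use $\eta_\omega$. With the remaining probability $w/2$, let $\bX=\bm a_I+\bm y$. Here $I$ and $\bm y$ are independent and uniform on $\{1,\ldots,M\}$ and $[-\frac1{8\nu},\frac1{8\nu}]^{t^*}\times[0,1]^{d-t^*}$. Every member of the class has excess risk at least $\eps w/4$, as required.

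Otherwise define $\eps>\kappa\eps_*$ by $H(\eps)=\delta^2h$. Below, $o(1)$ tends to zero as $D_3\to\infty$ with $\delta$ fixed, uniformly under the hypotheses. Since $h\le n/D_3$, we have $\eps=o(1)$. Use $\eta^{(1)}$, and with probability $w/2$ let $\bX$ be uniform on $R=\{|x_1-5/8|\le1/16\}$. On $R$ the label is independent of $\bX$ and has mean $2\eps$.

Condition on which observations fall in $R$, and number them $1,\ldots,n'$. With probability $1-o(1)$ we have $nw/4\le n'\le nw$, which we now assume. Then $h/n'=o(1)$ and $\eps n'\le\delta\Gamma$, where $\Gamma=\sqrt{2n'h}$. Write $\mathcal S(g)=\sum_{i\le n'}Y_ig(\bX_i)$, and let $\|\cdot\|_2$ refer to the uniform law on $R$. We will show that the minimizer achieves $\mathcal S\ge0.6\Gamma$, whereas a nonnegative member of the class achieves at most about $0.5\Gamma$.

\emph{Step 1: a maximal inequality.} Consider a fixed family of at most $e^{(1+o(1))h}$ functions $g$ whose sub-Gaussian norms on $R$ are bounded by an absolute constant. For $|\lambda|\le1$, the centered log moment generating function of $Yg(\bX)$ is at most $\lambda^2\|g\|_2^2/2+C|\lambda|^3$. Chernoff's bound with $\lambda=\pm\sqrt{2h/n'}/(\|g\|_2+\delta)$ gives
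\[
\P\big\{|\mathcal S(g)-\E\mathcal S(g)|>(1+\delta)(\|g\|_2+\delta)\Gamma\big\}\le2e^{-(1+2\delta-o(1))h}.
\]
Also $|\E\mathcal S(g)|\le C\delta\Gamma$. So with probability $1-o(1)$, the whole family satisfies
\begin{equation}\label{eq:max}
|\mathcal S(g)|\le(\|g\|_2+C\delta)\Gamma .
\end{equation}

\emph{Step 2: a network that fits noise.} Let $k=2\lfloor(1-\delta)s/2\rfloor$. Form $k$ disjoint blocks of $\lfloor(d-t^*)/k\rfloor=d^{1-o(1)}$ noise coordinates. For a choice $J=(J_1,\ldots,J_k)$ of one coordinate per block, set
\[
y_J(\bx)=\sum_{r=1}^k(-1)^rx_{J_r},\qquad Z_J=\sqrt{12/k}\;y_J .
\]
For the coordinates $l$ in block $r$, the sums $\sqrt{12}\sum_{i\le n'}(-1)^rY_i(X_{il}-1/2)$ are independent sums of $n'$ standardized uniform variables. Since $\log d=o(n')$, Cram\'er's moderate deviation theorem shows that each exceeds $(1-\delta)\sqrt{2n'\log d}$ with probability $d^{-(1-\delta)^2+o(1)}$. Hence every block contains such a coordinate with probability at least $1-ke^{-d^\delta}=1-o(1)$. Choosing these coordinates gives $\mathcal S(Z_J)\ge(1-C\delta)\Gamma$.

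For each fixed $J$, the central limit theorem and uniform sub-Gaussianity give
\[
\|2Z_J-\bar y_J\|_2^2=5-4\sqrt{2/\pi}+o(1)<1.35^2 .
\]
There are at most $e^h$ choices of $J$, so \eqref{eq:max} applies to the family $\{2Z_J-\bar y_J\}$. For small $\delta$, the selected $J$ therefore satisfies
\[
\mathcal S(\bar y_J)\ge(2-1.35-C\delta)\Gamma\ge0.6\,\Gamma .
\]

Let $f_J$ be $\bar y_J+16\sigma(x_1-3/4)-16\sigma(1/4-x_1)$ truncated to $[-1,1]$. It equals $\bar y_J$ on $R$ and has zero loss on the outer region. Note that $\bar y_J=\sigma(y_J+1)\wedge2-1$. So $f_J$ is computed from the two first-layer units $\sigma(y_J+1)$ and $\sigma(x_1)$ by a network of fixed size with parameters in $[-1,1]$. Padded to depth $L$, it uses at most $k+C$ entries per matrix and $k+2L+C$ in total. It thus belongs to the class for large $D_3$. By \eqref{eq:clip}, every minimizer $f$ has $\mathcal S(\bar f)\ge0.6\,\Gamma$.

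\emph{Step 3: the minimizer changes sign.} A member of the class reads at most $s$ coordinates and has at most $P=3sL^{j-1}\le n$ nonzero parameters. There are at most $(d+1)^se^{CP\log P}$ connection graphs. On each graph, the function is Lipschitz in its parameters with constant $(CPB)^{L+2}$. So the class has a sup-norm $1/n$-net with log cardinality at most
\[
s\log(d+1)+CsL^j\log n=(1+o(1))h .
\]
Apply \eqref{eq:max} to the functions $\bar g-1/2$ with $g$ in this net. By Chebyshev's inequality, also $|\mathcal S(1)|\le C\delta\Gamma$ with probability $1-o(1)$. For small $\delta$, every minimizer then satisfies $\|\bar f-1/2\|_2\ge0.6-C\delta\ge0.55$.

Let $\varpi$ be the fraction of $R$ on which $f<0$. Since $\|\bar f-1/2\|_2^2\le1/4+2\varpi$, we obtain $\varpi\ge0.02$. The Bayes label on $R$ is $1$, so the excess risk given the sample is at least $0.02\,\eps w$ with probability $1-o(1)$. As $\eps>\kappa\eps_*$, the proposition follows.
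\end{proof}

\end{document}
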